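# Sharp Limits on Lockdown Switching for Log-Concave and Log-Convex Generation Times

Claude

*Autonomous unpublished manuscript*

**Executive Summary:** Bin et al. proposed containing an epidemic by fast periodic alternation of open days and lockdown days. We ask how many open days *any* policy can provide, and whether fast switching provides them. We use the linear renewal model of a well-mixed population, in which a lockdown rescales transmission.

Our main result concerns log-concave generation times. Under every policy, the epidemic grows at least as much as the integral of its instantaneous growth rates predicts, up to a constant factor. This determines the largest sustainable fraction of open days, which is attained by *slow* switching. Unless the generation time is exponential, this fraction exceeds the fast-switching limit, and fixing a period $T$ or a large peak-to-trough ratio $H$ lowers it by an amount of exact order $1/T$ or $1/\log H$. For log-convex generation times, the fast-switching limit is instead optimal.

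When the generation time is a sum of two or three exponential stages, the growth rate strictly increases with the switching frequency. For gamma generation times, an average reproduction number of at most one guarantees containment under all periodic policies exactly when the shape lies in $[1,3]$.

**Disclaimer:** The results concern long-run growth in a deterministic model. They do not cover lognormal generation times or the full SIDARTHE model simulated by Bin et al.

## Author summary

- **Why?** Averaging describes what fast switching does. It does not say whether another schedule does better.
- **What do we do and find?** We optimise over all schedules, including aperiodic and measurement-driven ones, for log-concave and for log-convex generation times.
- **What do these findings mean?** In standard models with a latent period, fast switching keeps incidence flat but gives up open days. We determine how many.

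## Introduction

The Fast Periodic Switching Policy (FPSP) of Bin et al. [1] repeats $X$ open days followed by $Y$ lockdown days. Their theorem shows that, on a bounded time interval, the epidemic stays within $O(X+Y)$ of an averaged epidemic. They recommend the shortest feasible period, and add a supervisory loop to search for the largest duty-cycle $X/(X+Y)$ that contains the virus.

This leaves three questions. What is the largest duty-cycle? Are higher frequencies better? Can synchronisation with the disease defeat the averaged reproduction number?

Earlier work suggests that the answers depend on the generation time. Karin et al. [2] use the latent period to design a two-week cycle. Hindes, Bianco and Schwartz [3] find the period that minimises outbreak size for square-wave closures in the SEIR model, and compute the long-period threshold.

For cooperative linear systems, Monmarché, Schreiber and Strickler [4] expand the growth rate at very high and very low frequencies. For a two-stage model with a fluctuating birth rate, their expansions and simulations suggest that growth increases with frequency. For symmetric systems it is known to decrease [5, 6].

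The closest bound valid at all periods is due to Clairambault, Gaubert and Perthame [7]: a periodic renewal equation grows at least as fast as the one with the geometric mean of its birth rate. There is no general comparison with the arithmetic mean [8, 9], although an average reproduction number below one suffices for extinction in the SEIR model [10].

We answer the first question for all log-concave and log-convex generation times, and the other two for standard parametric families. The main tool is a lower bound for the renewal equation which, to our knowledge, is new. For log-concave kernels it improves the bound of [7] to the best possible one, and it needs no periodicity.

## Results

### (i) The model

Let $g$ be the probability density of the generation time on $(0,\infty)$. Fix reproduction numbers $0<R^-<1<R^+$ for lockdown and open days. A *policy* is a measurable function $R:[0,\infty)\to[R^-,R^+]$. The incidence $j$ and the infectious load $x$ satisfy
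$$
j(t)=R(t)x(t),\qquad x(t)=\int_0^\infty g(a)\,j(t-a)\,da,\qquad t\ge0. \tag{1}
$$
We normalise the history by $j=1$ for $t<0$. Comment A2 treats other histories.

A policy is *sustainable* if $x$ is bounded, and *two-level* if it takes only the values $R^\pm$. The duty-cycle of a two-level policy is
$$
\mathrm{DC}=\limsup_{t\to\infty}O(t)/t,
$$
where $O(t)$ is the open time in $[0,t]$. A feedback rule produces some function $R(t)$, so bounds valid for all policies cover feedback too.

### (ii) Fast and slow switching

Let $\hat g(z)=\int_0^\infty e^{-za}g(a)\,da$. A constant level $R$ gives the growth rate $r(R)$ defined by the Euler–Lotka equation $R\,\hat g(r)=1$. For log-concave $g$ this has a unique solution for every $R>0$. Write $r^\pm=r(R^\pm)$.

Very fast switching averages reproduction numbers, whereas very slow switching averages growth rates. The corresponding critical duty-cycles are
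$$
D_{\rm fast}=\frac{1-R^-}{R^+-R^-},\qquad D_{\rm slow}=\frac{-r^-}{r^+-r^-}.
$$

### (iii) The largest sustainable duty-cycle

The supremum over all sustainable two-level policies is $D_{\rm slow}$ for log-concave $g$, and $D_{\rm fast}$ for log-convex $g$ (Theorem 2).

The log-concave class contains gamma and Weibull densities of shape at least one. It also covers SEIR models with Erlang latent and infectious periods and constant infectivity. The log-convex class contains all mixtures of exponentials.

As an example, take $R^+=2.404$ and $R^-=0.42$ from [1], so that $D_{\rm fast}=29.2\%$. For a gamma density of shape $k$, the rate $r(R)$ is proportional to $R^{1/k}-1$, which gives:

| Shape $k$ | $\le1$ | $2$ | $3$ | $4$ | $9$ |
|---|---|---|---|---|---|
| Supremum of sustainable DC | 29.2% | 39.0% | 42.5% | 44.3% | 47.3% |

### (iv) Period, waves and resonance

Slow switching produces deep troughs between peaks. Theorem 3 quantifies the loss from restricting either the period or the size of these waves. Theorem 4 shows that three stages, or gamma shape three, is the limit beyond which resonance can defeat the averaged reproduction number.

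## Materials and methods

### Mathematical results

We write $\langle\cdot\rangle$ for the mean of a periodic function, and $\bar G(t)=\int_t^\infty g$. The proofs are in the Appendix.

**Theorem 1.** Let $g$ be log-concave. There is $c>0$, depending only on $g$ and $R^\pm$, such that for every policy and every $t\ge0$,
$$
x(t)\ \ge\ c\,\exp\int_0^t r(R(s))\,ds. \tag{2}
$$

**Comment A:**

- **A1:** For periodic $R$, the growth rate is at least $\langle r(R)\rangle$. The bound of [7], which needs no shape assumption, is $r(e^{\langle\log R\rangle})$. Ours is strictly larger for nonconstant $R$, because $r$ is strictly convex in $\log R$. By Lemma 2 below, slow switching approaches it.
- **A2:** The history enters (1) only through $\int_t^\infty g(a)j(t-a)\,da$. If this lies between two positive multiples of $\bar G(t)$, then $x$ changes by a bounded factor. For log-concave $g$, this covers every bounded nonnegative history that is bounded away from zero during the last median generation time.
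- **A3:** Depletion of susceptibles replaces $R$ by $RS/N$. While $S\ge(1-\varepsilon)N$, the nonlinear solution lies between the solutions of (1) for $(1-\varepsilon)R$ and for $R$.

**Theorem 2.**

(a) Let $g$ be log-concave. Let $\mathcal L\subset[R^-,R^+]$ be a compact set of permitted levels containing $R^-$, and let $U$ be a continuous payoff on $\mathcal L$. Over sustainable policies with values in $\mathcal L$,
$$
\max\ \limsup_{t\to\infty}\frac1t\int_0^tU(R(s))\,ds=\max\Big\{\int U\,d\nu:\ \nu\text{ a probability on }\mathcal L,\ \int r\,d\nu\le0\Big\}.
$$
In particular, the largest sustainable duty-cycle is $D_{\rm slow}$. If $g$ is not exponential, then $D_{\rm slow}>D_{\rm fast}$.

(b) Let $g$ be positive and log-convex on $(0,\infty)$. Every sustainable two-level policy has $\mathrm{DC}\le D_{\rm fast}$. Every smaller duty-cycle is sustained by an FPSP of sufficiently short period.

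**Theorem 3.** Let $g$ be log-concave and not exponential. There are $c,C,H_0>0$, depending only on $g$ and $R^\pm$, with the following properties.

(a) For $T\ge1$, let $D_{\rm per}(T)$ be the supremum of DC over sustainable $T$-periodic two-level policies. Then
$$
\frac cT\le D_{\rm slow}-D_{\rm per}(T)\le\frac{\log(R^+/R^-)}{(r^+-r^-)\,T}.
$$

(b) For $H\ge H_0$, let $D_{\rm band}(H)$ be the supremum of DC over all two-level policies with $\sup x\le H\inf x$. Then
$$
\frac c{\log H}\le D_{\rm slow}-D_{\rm band}(H)\le\frac C{\log H}.
$$

Both upper bounds on the loss are met by periodic policies with one lockdown per period.

For the last theorem, call $g$ an *$n$-stage density* if it is the density of a sum of $n$ independent exponential variables with arbitrary rates. The SIR model has $n=1$ and the SEIR model has $n=2$.

**Theorem 4.**

(a) Let $g$ be a 2-stage or 3-stage density. Let $R_1$ be a 1-periodic policy that is not a.e. constant, and let $\Lambda(T)=\lim t^{-1}\log x(t)$ under the policy $R_1(t/T)$. Then $\Lambda'(T)<0$ and $\Lambda(T)<r(\langle R_1\rangle)$ for every $T>0$.

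(b) Let $g$ be gamma with shape $1\le k\le3$. Every periodic policy with $\langle R\rangle\le1$ is sustainable.

(c) Let $g$ be gamma with shape $k<1$ or $k>3$, or an $n$-stage density with $n\ge4$. There is a periodic two-level policy with $\langle R\rangle<1$ under which $x$ grows exponentially.

**Comment B:** The policy in (c) may have several lockdowns per period. Part (c) also shows that (a) fails for every density with four or more stages.

## Discussion and Concluding Remarks

### Main findings

For log-concave, non-exponential generation times, no choice of period and no feedback rule improves on the duty-cycle of slow switching. The gain from the latent period exploited in [2] is real, and its maximum is $D_{\rm slow}-D_{\rm fast}$. Attaining it requires an unbounded peak-to-trough ratio.

### Concluding remarks

These findings do not contradict the SIDARTHE simulations of [1], whose generation-time density is neither log-concave nor log-convex. Nor do they contradict the finite optimal period of [3], which minimises outbreak size.

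We have not determined the optimum outside the two classes, the best constants in Theorem 3, or monotonicity in the period for non-integer gamma shapes.

## Appendix

### Preliminaries

Unless stated otherwise, $c,C,K,\tau$ denote positive constants depending only on $g$ and $R^\pm$.

Set $R=1$ for $t<0$. Then $j=Rx$ and $x=g*j$ on all of $\mathbb R$. If $S_n$ is a sum of $n$ independent generation times, iterating (1) gives
$$
x(t)=\mathbb E\prod_{n\ge1}R(t-S_n). \tag{3}
$$
The number of $n$ with $S_n\le t$ has all exponential moments. Hence $x$ is positive and locally bounded, and it is continuous by (1).

*Comparison.* Extend a policy to negative times in any way within $[R^-,R^+]$. Let $z>0$ be bounded on each half-line $(-\infty,t]$. If $z\ge g*(Rz)$, and $Rz\ge1$ for $t<0$, then $x\le z$ for $t\ge0$. Reversing both hypotheses gives $x\ge z$. Both statements follow by iterating the positive Volterra operator.

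*Periodic eigenfunctions.* For $T$-periodic $R$, the operator $p\mapsto g*(Rp)$ is positive and compact on continuous $T$-periodic functions. Its spectral radius $\rho$ lies in $[R^-,R^+]$. By the Krein–Rutman theorem, $\rho$ has a nonzero eigenfunction $p\ge0$.

*Log-concave densities.* A log-concave density is bounded and unimodal, has an exponentially decaying tail, and is positive and continuous in the interior of its support. It also satisfies [11]
$$
\bar G(a+b)\le\bar G(a)\bar G(b). \tag{4}
$$
Exponential tilts preserve log-concavity, so the set of real $r$ with $\hat g(r)<\infty$ is open. Hence $\hat g$ takes every positive value, and $r(R)$ is well defined, smooth and increasing.

**Lemma 1.** Let $g$ be log-concave. There are $c,K,\tau$ such that every nonnegative solution of $x=g*(Rx)$ on $\mathbb R$, with $R\ge R^-$, satisfies
$$
x(t+\tau)\ge c\int_0^\infty e^{-Ka}(Rx)(t-a)\,da .
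$$

*Proof.* Since $x\ge R^-g*x$, we have $x\ge(R^-)^{n-1}g^{*n}*(Rx)$ for every $n\ge1$. Choose an interval $[b,b+3\delta]$ on which $g\ge\epsilon>0$. By induction,
$$
g^{*n}\ge\epsilon(\epsilon\delta)^{n-1}\quad\text{on }[n(b+\delta),\,n(b+2\delta)].
$$
These intervals cover a half-line $[\tau,\infty)$, and $n\le a/(b+\delta)$ whenever $a$ lies in the $n$th one. Therefore $\sum_n2^{-n}(R^-)^{n-1}g^{*n}(a)\ge ce^{-Ka}$ for $a\ge\tau$, which gives the claim. ∎

**Lemma 2.** Let $g$ be log-concave. If $R$ takes constant values $R_1,\dots,R_n$ on consecutive intervals partitioning $[0,t]$, then
$$
\log x(t)\le\int_0^tr(R(s))\,ds+\sum_{i=1}^n|\log R_i|.
$$

*Proof.* Put
$$
h_s(b)=\int_0^\infty g(a+b)j(s-a)\,da,\qquad H_R(b)=\int_0^\infty g(a+b)e^{-r(R)a}\,da .
$$
By (4), the residual generation time after age $b$ is stochastically smaller than the generation time. So $H_R$ lies between $\bar G$ and $\hat g(r(R))\bar G=\bar G/R$.

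Suppose $h_s\le M\bar G$ and the policy equals $R$ on $[s,s']$. Then $h_s\le M\max(1,R)H_R$. Comparing $j$ with the exact solution $M\max(1,R)e^{r(R)(t-s)}$ gives
$$
h_{s'}\le M\max(1,R)\,e^{r(R)(s'-s)}H_R\le Me^{r(R)(s'-s)+|\log R|}\,\bar G .
$$
Iterate from $h_0=\bar G$, and use $x(t)=h_t(0)$. ∎

### Proof of Theorem 1

As in [7], we take logarithms and use convexity. The new ingredient is a policy-dependent clock for each quantile of the size-biased generation time. The use of quantiles is in the spirit of one-dimensional monotone transport [12].

**Step 1: the clocks.** The function $f_R(a)=Re^{-r(R)a}g(a)$ is a log-concave probability density. Let $m(R)$ be its mean, and let $Q(R,u)$, $0<u<1$, be the quantile function of the density $af_R(a)/m(R)$.

The function $Q$ is $C^1$ and takes values in the interior of the support of $g$. It is strictly decreasing in $R$, because the likelihood ratios are strictly monotone. Put
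$$
P=\partial_u\log Q>0,\qquad \ell=\log(RQ^2/m).
$$
From $\partial_uQ=m/(Qf_R(Q))$ we obtain
$$
\int_0^1\frac{du}{Q}=\frac1m,\qquad\log g(Q)+\log P=rQ-\ell. \tag{5}
$$

Write $Q^\pm=Q(R^\pm,\cdot)$ and $B=1+Q^-+|\log Q^+|$. Then $Q$, $|\log Q|$ and $|\ell|$ are at most $CB(u)$, uniformly in $R\in[R^-,R^+]$. The function $B$ is integrable on $(0,1)$, since $f_{R^\pm}$ are bounded with exponential tails. So is $B/Q^+$: the factor $1/Q^+$ is bounded for $u\ge\frac12$, the term $Q^-$ is bounded for $u\le\frac12$, and $\int|\log a|f_{R^+}(a)\,da<\infty$.

From now on a subscript $s$ means evaluation at $(R(s),u)$. Define $\sigma=\sigma(t,u)<t$ and a probability measure $\mu=\mu_{t,u}$ by
$$
\int_\sigma^t\frac{ds}{Q_s}=1,\qquad\mu(ds)=\mathbf 1_{[\sigma,t]}(s)\frac{ds}{Q_s}.
$$
Then $t-\sigma=\int Q\,d\mu\in[Q^+,Q^-]$. Set
$$
E(t,u)=\Big[\log g\Big(\int Q\,d\mu\Big)-\int\log g(Q)\,d\mu\Big]+\Big[\log\int P\,d\mu-\int\log P\,d\mu\Big].
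$$
Both brackets are nonnegative by Jensen's inequality, the first because $g$ is log-concave. With $\mathcal E(t)=\int_0^1E(t,u)\,du/Q_t$, we prove the following strengthening of (2):
$$
\log x(t)\ge\int_0^tr(R(s))\,ds+\int_0^{(t-\tau)_+}\mathcal E(s)\,ds-C. \tag{6}
$$

**Step 2: a change of variables.** Assume first that $R$ is continuous on $\mathbb R$. Then $\sigma$ is $C^1$, and differentiating its definition gives
$$
\partial_u(t-\sigma)=Q_\sigma\int P\,d\mu>0 .
$$
Substituting $a=t-\sigma(t,u)$ in (1) therefore yields
$$
j(t)\ge R(t)\int_0^1g(t-\sigma)\,j(\sigma)\,Q_\sigma\Big(\int P\,d\mu\Big)du .
$$
By (5) and the definition of $E$,
$$
g(t-\sigma)\int P\,d\mu=\exp\Big(E+\int_\sigma^tr(R(s))\,ds-\int\ell\,d\mu\Big).
$$
Let $y(s)=\log j(s)-\int_0^sr(R)$, which vanishes for $s\le0$, and let $z_s=y(s)+\log Q_s$. Dividing by $j(t)$ gives
$$
1\ge\int_0^1\frac{m_t}{Q_t}\exp\Big(z_\sigma-z_t+\ell_t-\int\ell\,d\mu+E\Big)du .
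$$
By (5), the weight $m_t/Q_t$ has integral one. Using $e^w\ge1+w$, we get
$$
\int_0^1\Big(z_t-z_\sigma-\ell_t+\int\ell\,d\mu\Big)\frac{du}{Q_t}\ \ge\ \mathcal E(t). \tag{7}
$$
Locally uniformly in $t$, the integrand is bounded by a multiple of $B/Q^+$.

**Step 3: a monotone functional.** For fixed $u$, let $\theta(t)=\int_0^tds/Q_s$ and
$$
V(t,u)=\int\Big[z_s-\big(1-\theta(t)+\theta(s)\big)\ell_s\Big]\mu_{t,u}(ds).
$$
In the variable $\theta$ this reads
$$
V=\int_{\theta-1}^\theta\big[z(\eta)-(1-\theta+\eta)\ell(\eta)\big]\,d\eta .
$$
Differentiation shows that $\partial_tV$ is exactly the integrand of (7), including the factor $1/Q_t$. Moreover, $|V-\int y\,d\mu|\le CB(u)$.

Integrate (7) over $[0,t]$ and apply Fubini's theorem. With $\bar\mu_t=\int_0^1\mu_{t,u}\,du$, we obtain
$$
\int y\,d\bar\mu_t\ge\int_0^t\mathcal E-C. \tag{8}
$$

**Step 4: a pointwise bound.** The probability measure $\bar\mu_t$ has density at most $\int_0^1du/Q^+=1/m(R^+)$. It also satisfies $\int(t-s)\,\bar\mu_t(ds)\le\int_0^1Q^-du<\infty$. Since $r(R)$ is bounded, (8) and Jensen's inequality give
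$$
\int_0^t\big(r(R)+\mathcal E\big)\le C+\int\log\big(e^{-K(t-s)}j(s)\big)\,\bar\mu_t(ds)\le C'+\log\int_0^\infty e^{-Ka}j(t-a)\,da .
$$
Lemma 1 now gives (6) at time $t+\tau$. For times in $[0,\tau]$, Lemma 1 and the history $j=1$ give $x\ge c$ directly.

**Step 5: measurable policies.** Choose continuous $R_n\to R$ a.e., with values in $[R^-,R^+]$ and equal to $1$ on $(-\infty,0]$. By (3) and dominated convergence, $x_n(t)\to x(t)$. Also $E_n(t,u)\to E(t,u)$ for every $(t,u)$. The constants do not depend on $n$, so Fatou's lemma gives (6) for $R$. ∎

### Proof of Theorem 2

**(a)** For a sustainable policy, (2) shows that $\int_0^tr(R)$ is bounded above. Hence every weak limit point $\nu$ of the measures $t^{-1}\int_0^t\delta_{R(s)}\,ds$ satisfies $\int r\,d\nu\le0$. This proves one inequality.

Conversely, the maximum on the right is attained at a boundary point of the convex hull of the planar set $\{(r(R),U(R)):R\in\mathcal L\}$. It is therefore attained by some $\nu=\nu_1\delta_{R_1}+\nu_2\delta_{R_2}$ with $R_1\le R_2$.

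Choose $L$ with $L|r^-|=3\log(R^+/R^-)$. In the $n$th cycle, use level $R^-$ for time $L$, then $R_1$ for time $n\nu_1$, then $R_2$ for time $n\nu_2$. Each complete cycle contributes at most $0$ to the bound of Lemma 2. An incomplete cycle contributes at most $3\log(R^+/R^-)$. So the policy is sustainable, and its average payoff tends to $\int U\,d\nu$.

Taking $\mathcal L=\{R^-,R^+\}$ and $U=\mathbf 1_{\{R^+\}}$ gives the value $D_{\rm slow}$.

It remains to compare the two duty-cycles. The inverse function of $r$ is $\Phi=1/\hat g$, and $\Phi''=\Phi\,(2m^2-m_2)$, where $m_2$ is the second moment of $f_R$. Apply (4) to $f_R$ and integrate in both variables. This gives $m_2\le2m^2$, with equality only if $f_R$, and hence $g$, is exponential. Otherwise $r$ is strictly concave, so
$$
D_{\rm fast}r^++(1-D_{\rm fast})r^-<r(1)=0 .
$$
This is equivalent to $D_{\rm fast}<D_{\rm slow}$.

**(b)** We use a theorem of Hirsch and Hawkes (see [13, Chapters 10–11]): the reciprocal of the Laplace transform of a positive, nonincreasing, log-convex, integrable function is a Bernstein function. A log-convex probability density is nonincreasing, so the theorem applies to $g$.

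Thus $1/\hat g-1$ is the Laplace exponent of a subordinator $\xi$. Sampling $\xi$ at the points of an independent unit Poisson process gives the sequence $(S_n)$, a representation that goes back to Kingman [14]. By (3), the exponential formula for Poisson processes, and Jensen's inequality,
$$
\log x(t)=\log\mathbb E\exp\int_0^\infty\big(R(t-\xi_\theta)-1\big)d\theta\ \ge\ \int_0^t\big(R(t-a)-1\big)\sum_{n\ge1}g^{*n}(a)\,da .
$$
Convolve with $\bar G$ and use $\bar G*\sum_{n\ge1}g^{*n}=1-\bar G$. If $x$ is bounded, we obtain
$$
\int_0^t\big(1-\bar G(t-s)\big)\big(R(s)-1\big)ds\le(\sup\log x)\int_0^t\bar G .
$$
Since $\int_0^t\bar G=o(t)$, this gives $\limsup t^{-1}\int_0^tR\le1$, that is, $\mathrm{DC}\le D_{\rm fast}$.

For an FPSP with a fixed smaller duty-cycle, extended periodically to $\mathbb R$, we have $g*R\to\langle R\rangle<1$ uniformly as the period tends to zero. Comparison with $z=1/R^-$ proves sustainability. ∎

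### Proof of Theorem 3

For two-level policies,
$$
\int_0^tr(R)=(r^+-r^-)\big(O(t)-D_{\rm slow}t\big). \tag{9}
$$
Call an interval *$\delta$-mixed* if its length is at least $1$ and its open fraction lies in $[\delta,1-\delta]$.

**Lemma 3.** Under the hypotheses of Theorem 3, for each $\delta>0$ there are $\kappa,C>0$ such that, if $[0,t]$ contains $n$ non-overlapping $\delta$-mixed intervals, then
$$
\log x(t)\ge\int_0^tr(R)+\kappa n-C .
$$

*Proof.* When $\sigma(t,u)\ge0$, we have $E(t,u)=e(\pi,u)$, where $\pi$ is the $\mu_{t,u}$-measure of the open times. The function $e$ is continuous in $u$, concave in $\pi$, and zero at $\pi=0,1$. Hence
$$
e(\pi,u)\ge2\min(\pi,1-\pi)\,e(\tfrac12,u).
$$

Suppose that $e(\frac12,u)=0$ for all $u$. The second bracket in $E$ gives $\partial_u\log Q^+=\partial_u\log Q^-$, so $Q^-=\lambda Q^+$ for a constant $\lambda>1$. Both functions have the same range, which must then be $(0,\infty)$. The first bracket shows that $\log g$ is affine on every interval $[a,\lambda a]$. So $g$ is exponential, a contradiction.

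Therefore $e(\frac12,\cdot)\ge c$ on some compact interval $\mathcal U\subset(0,1)$ of positive length. Put $l=\min(1,\min_{\mathcal U}Q^+)$ and $M=\max_{\mathcal U}Q^-$. For $u\in\mathcal U$, the measure $\mu_{s,u}$ has density at least $1/M$ on $[s-l,s]$.

Let $J\subset[M,\infty)$ be $\delta$-mixed. Divide it into equal pieces of length between $l/4$ and $l/2$. By sliding one piece continuously, we find an interval $I\subset J$ of that length with the same open fraction as $J$.

For $s\in[\sup I,\sup I+l/2]$ we have $I\subset[s-l,s]$. So $\min(\pi,1-\pi)\ge\delta l/(4M)$ for $u\in\mathcal U$, and $\mathcal E(s)\ge c\delta$. Each time $s$ arises in this way from at most two of the intervals $J$. Discard the boundedly many intervals near $0$ and $t$, and apply (6). ∎

**(a)** Consider a sustainable $T$-periodic two-level policy. It has $\mathrm{DC}\le D_{\rm slow}$, and we may assume $\mathrm{DC}\ge D_{\rm slow}/2$. Every period is then $\delta$-mixed for a fixed $\delta$. Lemma 3 and (9) give
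$$
(r^+-r^-)(D_{\rm slow}-\mathrm{DC})\ge\kappa/T .
$$
Conversely, by Lemma 2, repeating $X$ open days and $Y$ lockdown days is sustainable whenever $Xr^++Yr^-\le-\log(R^+/R^-)$. This gives the upper bound, which is trivial if it exceeds $D_{\rm slow}$.

**(b)** Suppose $\sup x\le H\inf x$. Since $x(0)=1$, we have $x\le H$ and $j\ge R^-/H$ everywhere. Restarting Theorem 1 at any time $s$ gives
$$
\int_s^{s+L}r(R)\le2\log H+C .
$$
Take $L=C_1\log H$ with $C_1$ large. Every interval of length $L$ then has open fraction at most $(1+D_{\rm slow})/2$.

We may again assume $\mathrm{DC}\ge D_{\rm slow}/2$. Let $t\to\infty$ along a sequence realising DC, and cut $[0,t]$ into intervals of length $L$. A proportion at least $D_{\rm slow}/4-o(1)$ of them have open fraction at least $D_{\rm slow}/4$. These are $\delta$-mixed for a fixed $\delta$. Lemma 3 and (9) yield $D_{\rm slow}-\mathrm{DC}\ge c/L$.

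For the converse, fix $T\ge1$. Let $\rho(X)$ be the spectral radius for $X$ open days followed by $T-X$ lockdown days. Since $g$ is bounded and unimodal, $\sum_ng(a+nT)\le C$ uniformly in $a$ and $T\ge1$. The compact operator is therefore norm-continuous in $X$, so $\rho$ is continuous.

As $\rho(0)=R^-$ and $\rho(T)=R^+$, some $X$ has $\rho(X)=1$. By Lemma 1 and the kernel bound, its eigenfunction satisfies
$$
ce^{-KT}\int_0^Tp\ \le\ p\ \le\ C\int_0^Tp .
$$
By comparison, $p/(R^+\max p)\le x\le p/(R^-\min p)$. Hence $\sup x\le Ce^{2KT}\inf x$.

Because $x$ is bounded below, Lemma 2 forces $Xr^++(T-X)r^-\ge-\log(R^+/R^-)$. Thus $\mathrm{DC}\ge D_{\rm slow}-C/T$. Choosing $T$ with $Ce^{2KT}=H$ completes the proof. ∎

### Proof of Theorem 4

**(a)** Let the rates be $\gamma_1,\dots,\gamma_n$, and write $\partial=d/dt$. Then $x=x_n$ in the irreducible cooperative system
$$
\dot x_1=\gamma_1(Rx_n-x_1),\qquad\dot x_i=\gamma_i(x_{i-1}-x_i)\quad(i\ge2).
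$$
Its principal Floquet exponent is $\Lambda(T)$, which is simple and smooth in $T$. By averaging, $\Lambda(T)\to r(\langle R_1\rangle)$ as $T\to0$. So it suffices to prove $\Lambda'<0$.

In this part, let $x$ denote the positive Floquet solution of
$$
\prod_i(\partial+\gamma_i)\,x=\Big(\prod_i\gamma_i\Big)Rx .
$$
This equation does not depend on the order of the stages. Hence $(\partial+\gamma_i)x>0$ and $\prod_{l\ne i}(\partial+\gamma_l)x>0$ for every $i$.

Let $\bar\gamma$ be the mean of the rates, and put $f=e^{\bar\gamma t}x$ and $\lambda=\Lambda+\bar\gamma$. Then $f'>0$ and $\chi(\partial)f=\mathcal Vf$. Here $\mathcal V$ is a nonconstant affine function of $R$, and
$$
\chi(z)=z^2\quad(n=2),\qquad\chi(z)=z^3-bz,\quad b=\tfrac12\sum_i(\gamma_i-\bar\gamma)^2\quad(n=3).
$$
The positivity properties above also give $\chi'(\partial)f>0$.

The adjoint equation $\chi(-\partial)h=\mathcal Vh$ has the reciprocal multipliers, and has the same form after time reversal. So it has a solution $h>0$ with $h'<0$ and $e^{\lambda t}h$ periodic. Normalise it by $\langle h\,\chi'(\partial)f\rangle=1$.

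As in [5], we differentiate in the frequency $\omega=1/T$. Writing $f=e^{\lambda t}p(\omega t)$ gives $\chi(\lambda+\omega\partial)p=\mathcal Vp$ on the unit circle. Differentiating in $\omega$ and pairing with the adjoint solution yields
$$
\omega\frac{d\lambda}{d\omega}=\Sigma:=\lambda-\langle h\,\chi'(\partial)f'\rangle .
$$
Introduce the periodic functions
$$
Z=fh,\qquad u=\frac{f'}f,\qquad v=-\frac{h'}h,\qquad s=\frac{u+v}2>0,\qquad d=u-v=\frac{Z'}Z .
$$
Note that $\lambda=\langle s\rangle$.

*Two stages.* The Wronskian $hf'-h'f=2Zs$ is constant, and equals $1$ by the normalisation. So $\lambda=2\langle Zs^2\rangle$. Also $\langle hf''\rangle=\langle Zuv\rangle$. Hence $\Sigma=\frac12\langle Zd^2\rangle\ge0$.

*Three stages.* The quantity $hf''-h'f'+h''f-bfh$ is constant, and equals $1$ by the normalisation. With $\eta=d'+d^2/4$, this reads
$$
Z(3s^2+\eta-b)=1. \tag{10}
$$
Integration by parts gives $\langle hf'''\rangle=\langle Zv(u'+u^2)\rangle=\langle Zu(v^2-v')\rangle$. Average these two expressions, and use
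$$
vu'-uv'=sd'-d\,s',\qquad\langle Z\,d\,s'\rangle=-\langle Zs(d'+d^2)\rangle .
$$
The result is $\langle hf'''\rangle=\langle Zs(s^2+\eta)\rangle$.

We also have $\langle hf'\rangle=\langle Zs\rangle$, and (10) gives $\lambda=\langle Zs(3s^2+\eta-b)\rangle$. Therefore
$$
\Sigma=-2\langle Zs\eta\rangle .
$$
Let $s_0=\sqrt{(b+1/Z)/3}$. By (10), $\eta=3(s_0^2-s^2)$, so $\eta(s-s_0)\le0$.

Write $Z=\phi^4$, so that $\eta=4\phi''/\phi$, and let $F(\phi)=\sqrt{(b\phi^6+\phi^2)/3}$. Since $F'>0$,
$$
\Sigma\ge-2\langle Zs_0\eta\rangle=-8\langle F(\phi)\phi''\rangle=8\langle F'(\phi)\phi'^2\rangle\ge0 .
$$

In both cases, $\Sigma=0$ forces $Z$ to be constant. Then $s$ and $u$ are constant, and so is $\mathcal V$, a contradiction. Thus $\Lambda'(T)<0$.

**(b)** Rescale time so that $\hat g(z)=(1+z)^{-k}$. For $k=1$ we have $\dot x=(R-1)x$, and the claim is immediate. The cases $k=2,3$ follow from (a).

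Let $k$ be non-integer, and assume first that $R$ is smooth. The periodic eigenfunction $p$ is positive. It is also smooth, since convolution with $g$ gains $k$ Sobolev derivatives.

Put $f=e^tp$, and define $\partial^\alpha$ on its Fourier expansion by $\partial^\alpha e^{zt}=z^\alpha e^{zt}$ for $\operatorname{Re}z=1$. Then $\partial^kf=Rf/\rho$. In particular, $f'$ is a fractional integral of a positive function. So $u=f'/f$ is positive, and $\langle u\rangle=1$.

For $1<\alpha<2$ and $\operatorname{Re}z>0$,
$$
z^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty(e^{-za}-1+za)\frac{da}{a^{1+\alpha}},\qquad\Gamma(-\alpha)>0. \tag{11}
$$
With $\Delta_a(t)=\int_{t-a}^tu$, it follows that
$$
\frac{\partial^\alpha f}f=\frac1{\Gamma(-\alpha)}\int_0^\infty(e^{-\Delta_a}-1+au)\frac{da}{a^{1+\alpha}}.
$$

If $k=\alpha$, Jensen's inequality gives $\langle e^{-\Delta_a}\rangle\ge e^{-a}$. So $\langle R\rangle/\rho\ge1$ by (11).

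If $k=\alpha+1$, integration by parts gives $\langle R\rangle/\rho=\langle u\,\partial^\alpha f/f\rangle$. By Jensen's inequality with weight $u$, followed by Cauchy–Schwarz,
$$
\langle ue^{-\Delta_a}\rangle\ge e^{-\langle u\Delta_a\rangle}\ge e^{-a\langle u^2\rangle}.
$$
Applying (11) with $z=\langle u^2\rangle$ gives $\langle R\rangle/\rho\ge\langle u^2\rangle^\alpha\ge1$. Thus $\rho\le\langle R\rangle$ in both cases.

For measurable $R$, mollify, which preserves the mean, and normalise the eigenfunctions to have maximum one. They are equicontinuous, because translation is continuous in $L^1$. A subsequential limit $p>0$ satisfies $g*(Rp)\le\langle R\rangle p\le p$. Comparison with a multiple of $p$ proves sustainability.

**(c)** Let $\Phi=1/\hat g$. In each case there is $\omega>0$ with $\operatorname{Re}\Phi(i\omega)>1$:

- If $k<1$, $3<k\le4$ or $n=4$, then $\operatorname{Re}\Phi(i\omega)\to+\infty$ as $\omega\to\infty$.
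- If $k>4$ or $n\ge5$, the argument of $\Phi(i\omega)$ passes through $2\pi$, and $|\Phi(i\omega)|>1$ there.

Put
$$
p=1+\varepsilon\cos\omega t,\qquad \widetilde R=\frac{1+\varepsilon\operatorname{Re}\big(\Phi(i\omega)e^{i\omega t}\big)}{p}.
$$
Then $g*(\widetilde Rp)=p$ exactly, whereas
$$
\langle\widetilde R\rangle=1-\big(\operatorname{Re}\Phi(i\omega)-1\big)\Big(\frac1{\sqrt{1-\varepsilon^2}}-1\Big)<1 .
$$
Choose $\varepsilon>0$ and then $\delta>0$ so small that $(1+2\delta)\widetilde R$ has values in $(R^-,R^+)$ and mean less than one.

Divide the period into $N$ equal intervals. On each, replace this function by a two-level function with the same integral. The resulting policies $R_N$ have the same mean and converge weak-* to $(1+2\delta)\widetilde R$. By equicontinuity, $g*(R_Np)\to(1+2\delta)p$ uniformly.

Fix $N$ with $g*(R_Np)\ge(1+\delta)p$. For small $\lambda>0$, the function $z=e^{\lambda t}p$ then satisfies $z\le g*(R_Nz)$. Comparison with a small multiple of $z$ shows that $x$ grows exponentially. ∎
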